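# A Randomized General Proximal Point Method with Contractive Subproblems and Its Uniform Convergence for Metrically Regular Lipschitz Mappings of $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the general proximal point method that assume only metric regularity require the regularizers $g_k$ to be small perturbations of the mapping $T$. A subproblem may then be as hard as the original equation $y=T(x)$. We remove this restriction for Lipschitz mappings between Euclidean spaces. We construct an explicit random sequence of bi-Lipschitz regularizers, depending only on the dimension and one large parameter, for which every subproblem is a contraction. Under a global error bound, the method converges almost surely, and linearly in mean, from every initial point. Uniform local linear convergence, with failure probability at most proportional to the initial residual, is equivalent to metric regularity. No monotonicity or differentiability is assumed. We also show that, when the subproblems are contractions, neither deterministic regularizers nor regularizers differentiable at the origin can give the same result. The worst-case rate is exponential in the dimension, which is unavoidable under an error bound alone. The local rate is polynomial for $C^1$ mappings and at isolated solutions of semismooth equations.

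**Keywords:** *Proximal point method; metrically regular mappings; nonlinear regularization; uniform convergence; Hardy inequality.*

**2020 Mathematics Subject Classification:** *49J53, 47J25, 65K10, 65H10.*

## 1 Introduction

Let $T:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous with constant $L>0$. We consider the equation

$$y=T(x),\tag{1.1}$$

where $y$ is a parameter. Variational inequalities and complementarity problems with Lipschitz data can be put in this form; see Corollary 3.2.

The proximal point algorithm of Martinet [2] and Rockafellar [3] replaces (1.1) by the subproblems $y=\lambda(x_{k+1}-x_k)+T(x_{k+1})$. Aragón Artacho, Dontchev and Geoffroy [4] replaced the linear term by Lipschitz functions $g_k$ with $g_k(0)=0$. They proved that a convergent sequence exists when $T$, possibly set-valued, is metrically regular. Uniformity in $y$ was obtained in [5]. Alom, Rashid and Dey [1], building on [6], studied the uniform convergence of the following Gauss-type version. Put

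$$\mathcal D^k(x):=\{d:\ y=g_k(d)+T(x+d)\}.$$

> **Algorithm 1** (General Gauss-type proximal point algorithm)
>
> Given $\eta\ge1$ and $x_0$, for $k=0,1,\dots$ take $d_k\in\mathcal D^k(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal D^k(x_k))$, and set $x_{k+1}:=x_k+d_k$.

The results of [1, 4, 5, 6] require at least $\kappa\operatorname{lip}g_k<1$, where $\kappa$ is the constant of metric regularity. Thus the subproblem is solvable because it is a small perturbation of (1.1). The regularizer gives no way to solve it, still less to find a nearly shortest solution.

The subproblem is easy in the opposite regime. Call $g$ *$L$-dominant* if it is a bijection of $\mathbb R^n$ with $g(0)=0$ and $\operatorname{lip}g^{-1}<1/L$. For such $g_k$ the subproblem reads

$$d=g_k^{-1}\big(y-T(x_k+d)\big),\tag{1.2}$$

and its right-hand side is a contraction in $d$. But $\kappa L\ge1$, so a dominant regularizer has $\kappa\operatorname{lip}g_k>1$. The two regimes never meet. This raises the question studied here:

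*Can dominant regularizers, chosen without knowing $T$, make the method converge under metric regularity alone?*

For linear regularizers the answer is no, even if they are indefinite, random and vary with $k$. With the nonlinear regularizers allowed in Algorithm 1, the answer is yes.

Let $n\ge2$ be even; Remark 3.1 treats other dimensions. Fix an orthogonal matrix $J$ with $J^2=-I$ and put $\omega:=2n+2$. For $\sigma=\pm1$ define the logarithmic spiral mapping

$$S_\sigma(u):=\exp\big(\sigma\omega\log\|u\|\,J\big)u,\qquad S_\sigma(0):=0.$$

It preserves norms, commutes with $J$, has inverse $S_{-\sigma}$, and is Lipschitz with constant $\omega+1$. Let $Q_0,Q_1,\dots$ be Haar distributed on the orthogonal group $O(n)$, and let $\sigma_0,\sigma_1,\dots$ be uniform signs, all independent. For $\lambda>0$ set

$$g_{2j}(u):=S_{-\sigma_j}(\lambda Q_j^{\top}u),\qquad g_{2j+1}(u):=-\sigma_jJg_{2j}(u).\tag{1.3}$$

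Then $\|g_k(u)\|=\lambda\|u\|$, as in the classical method, and

$$g_{2j}^{-1}(v)=\lambda^{-1}Q_jS_{\sigma_j}(v),\qquad g_{2j+1}^{-1}(v)=\lambda^{-1}\sigma_jQ_jJS_{\sigma_j}(v).\tag{1.4}$$

The contraction factor in (1.2) is at most $\theta:=(\omega+1)L/\lambda$.

> **Algorithm 2** (Proximal point algorithm with spiral regularizers)
>
> Step 0. Choose $x_0$, and choose $\lambda$ so that $\theta\le1/3$. Put $k:=0$.
>
> Step 1. With $g_k$ from (1.3), let $\hat d_k$ denote the unique element of $\mathcal D^k(x_k)$.
>
> Step 2. Take any $d_k$ with $\|d_k-\hat d_k\|\le\theta^2\|\hat d_k\|$.
>
> Step 3. Set $x_{k+1}:=x_k+d_k$, increase $k$ by one and return to Step 1.

The choice in Step 2 must be a measurable function of the pairs $(Q_j,\sigma_j)$ with $2j\le k$. We note the following.

(i) With $d_k=\hat d_k$, Algorithm 2 is an instance of Algorithm 1 for every $\eta\ge1$.

(ii) Two fixed point iterations in (1.2), started at $d=0$, satisfy Step 2. One step therefore costs two evaluations of $T$.

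(iii) The method uses no derivatives, line search or acceptance test.

Our main result, Theorem 3.1, states that for large $\lambda$ Algorithm 2 converges almost surely, and linearly in mean, whenever (1.1) has a global error bound. The solution set may be any nonempty closed set, and the residual may have local minima that are not solutions. Theorem 3.2 is a semi-local version, valid with high probability. Corollary 3.1 shows that uniform local linear convergence characterizes metric regularity. Section 4 shows that both the randomness and the nonsmoothness of (1.3) are necessary.

Earlier convergence results that allow well-posed proximal subproblems retain some form of monotonicity. They assume cohypomonotonicity [7, 8, 9], a weak Minty condition [10], or monotonicity of $T$ paired with a kernel adapted to $T$ [11]. In the cohypomonotone case the step $1/\lambda$ must exceed a threshold [9], which is compatible with dominance only for a small modulus. We know of no earlier theorem that combines dominant regularizers with metric regularity alone.

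Several ideas below come from elsewhere. Obtaining descent from the noncommutativity of two oscillating motions is the principle of extremum seeking. See [12] for objectives placed in a phase, [13] for logarithmic phases, [14] for a discrete-time version, and [15] for random directions and nonsmooth objectives. Shugart and Altschuler [16] use a related second-order effect for convex-concave problems. The diffusion underlying our proof is the toy model of stochastic gradient descent studied by Wojtowytsch [17] for smooth objectives whose minimizers form a manifold. The Hardy inequality we use is due to Avkhadiev [18]. Our contribution is to realize this mechanism by proximal steps, and to prove linear convergence of the discrete iteration for a merely Lipschitz mapping with an arbitrary solution set.

Section 2 contains definitions and three analytic lemmas. Section 3 proves the convergence results. Section 4 gives the counterexamples, and Section 5 discusses the scope of the results.

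## 2 Notations and Preliminary Results

Norms of vectors are Euclidean. The closed ball with center $x$ and radius $a$ is $\mathbb B_a(x)$, and $\mathbb B_a:=\mathbb B_a(0)$. The distance to the empty set is $+\infty$. We write $\mathbb E[X;\mathcal A]:=\mathbb E[X\mathbf 1_{\mathcal A}]$. The $\sigma$-field generated by $(Q_i,\sigma_i)$, $i<j$, is $\mathcal F_j$, and $\mathbb E_j$ denotes conditional expectation given $\mathcal F_j$. Unless stated otherwise, the constants $C$ and those implicit in $O(\cdot)$ depend only on $n$.

**Definition 2.1.** *Equation (1.1) has an error bound with constant $\kappa$ on a set $U$ if*

$$\operatorname{dist}(x,T^{-1}(y))\le\kappa\|y-T(x)\|\quad\text{for all }x\in U.\tag{2.1}$$

*Let $\bar y=T(\bar x)$. The mapping $T$ is metrically regular at $(\bar x,\bar y)$ if (2.1) holds, with one constant and one neighborhood $U$ of $\bar x$, for all $y$ near $\bar y$. It is metrically subregular there if this holds for $y=\bar y$.*

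For set-valued $T$, the residual is replaced by $\operatorname{dist}(y,T(x))$.

**Definition 2.2.** *A possibly random method converges uniformly and linearly at $(\bar x,\bar y)$ if there are $B,\alpha>0$ with the following property. For all $(x_0,y)$ near $(\bar x,\bar y)$ and every generated sequence, there is an event $\mathcal A$ on which $x_k$ converges to a point $x^*\in T^{-1}(y)$, and*

$$\mathbb P(\mathcal A)\ge1-B\|y-T(x_0)\|,\qquad \mathbb E\big[\|x_k-x^*\|;\mathcal A\big]\le Be^{-\alpha k}\|y-T(x_0)\|\quad(k\ge0).\tag{2.2}$$

*If this is required only for $y=\bar y$, we say that the method converges linearly at $(\bar x,\bar y)$.*

The first lemma is a case of Avkhadiev's inequality [18]. We include its short proof.

**Lemma 2.1.** *Let $Z\subset\mathbb R^n$ be closed and nonempty, and let $\rho:=\operatorname{dist}(\cdot,Z)$. For $v\in C_c^\infty(\mathbb R^n\setminus Z)$,*

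$$\int v^2\rho^{-\omega}\le\int\|\nabla v\|^2\rho^{2-\omega}.$$

*Proof.* The function $\|x\|^2-\rho(x)^2$ is a supremum of affine functions. Hence $\operatorname{div}(\rho\nabla\rho)\le n$ in the sense of distributions. Test this with $v^2\rho^{-\omega}$ and use $\|\nabla\rho\|=1$ almost everywhere outside $Z$. This gives

$$(\omega-n)\int v^2\rho^{-\omega}\le2\int|v|\,\|\nabla v\|\,\rho^{1-\omega}.$$

Since $\omega-n\ge2$, the Cauchy–Schwarz inequality finishes the proof. □

The second lemma collects standard elliptic estimates.

**Lemma 2.2.** *Let $w\ge0$ be an $H^1$ weak solution of*

$$\Delta w-\langle b,\nabla w\rangle+cw=-F$$

*in the interior of $\mathbb B_{1/2}$. Suppose that $b,c,F$ are bounded and measurable, with $\|b\|\le4n$, $0\le c\le2$ and $F\ge0$. Then $w\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and*

$$\inf F\le Cw(0),\qquad w(0)\le C\big(\|w\|_{L^2}+\sup F\big),\qquad \|w\|_{C^{1,1/2}(\mathbb B_{1/20})}\le C\big(w(0)+\sup F\big).$$

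*Proof.* The regularity follows by iterating the $L^p$ estimates for the Laplacian and the Sobolev embedding. The second inequality is the local boundedness theorem [19, Theorem 8.17]. Together with the weak Harnack inequality [19, Theorem 8.18], that theorem gives

$$\sup_{\mathbb B_{1/10}}w\le C(w(0)+\sup F).$$

The interior $W^{2,2n}$ estimate [19, Theorem 9.11] and Morrey's embedding now give the third inequality.

For the first inequality, put $v(z):=(\inf F)(1/16-\|z\|^2)/(4n)$. On $\mathbb B_{1/4}$,

$$\Delta v-\langle b,\nabla v\rangle\ge-\inf F\ge\Delta w-\langle b,\nabla w\rangle,$$

and $v=0\le w$ on the boundary. The maximum principle yields $w(0)\ge v(0)$. □

The third lemma will compensate for the lack of smoothness of $T$. Let $\nu$ be the uniform probability measure on the sphere of radius $\sqrt2$.

**Lemma 2.3.** *Let $m\in L^1(\mathbb R^n)$ be radial and compactly supported, with $\int m=0$. Then*

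$$\sup_{M\ge1}\Big\|\sum_{i=0}^{M-1}m*\nu^{*i}\Big\|_{L^1}<\infty.$$

*Proof.* The Fourier transforms $\hat m(s)$ and $\hat\nu(s)$ are entire functions of $\|s\|^2$, and each of their derivatives in $s$ is bounded on $\mathbb R^n$. We have $\hat m(0)=0$ and $1-\hat\nu(s)=\|s\|^2/n+O(\|s\|^4)$. Since $n\ge2$, we also have $\hat\nu(s)<1$ for $s\ne0$ and $\hat\nu(s)=O(\|s\|^{-1/2})$ at infinity. Thus $q:=\hat m/(1-\hat\nu)$ is smooth and bounded, with bounded derivatives.

The derivatives of $q\hat\nu^{3n}$ of order at most $n$ decay at least like $\|s\|^{-n}$, so they are square integrable. By Plancherel's theorem, $q\hat\nu^{3n}=\hat\psi$ with $(1+\|z\|)^n\psi\in L^2$. In particular $\psi\in L^1$. Now $m*\nu^{*3n}=\psi-\psi*\nu$, so the terms with $i\ge3n$ telescope. The supremum is at most $3n\|m\|_{L^1}+2\|\psi\|_{L^1}$. □

## 3 Uniform Convergence Analysis

Fix $y$ and write

$$r(x):=y-T(x),\quad \phi:=\|r\|,\quad Z:=T^{-1}(y),\quad \rho:=\operatorname{dist}(\cdot,Z),\quad \Omega:=\mathbb R^n\setminus Z.$$

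Put $K:=\kappa L$ and $\varepsilon:=L/\lambda$. We always take $K\ge1$, which is automatic if (2.1) holds at some point outside $Z$. If $x_0\in Z$ the sequence is constant, so let $x_0\in\Omega$.

For $t>0$ we have $S_\sigma(tu)=t\exp(\sigma\omega\log t\,J)S_\sigma(u)$. Rescaling $r$ therefore multiplies $Q_j$ on the right by an orthogonal matrix depending only on $\sigma_j$, which does not change the law of $(Q_j,\sigma_j)$. Consequently we may divide $r$ and $\lambda$ by $L$, and then replace $r$ by $r(x_0+t\,\cdot)/t$. In the lemmas of this section we thus assume

$$L=1,\qquad x_0=0,\qquad\phi(0)=1.\tag{3.1}$$

By (1.2), $\|\hat d_k\|\le\varepsilon\phi(x_k)/(1-\theta)$. Hence

$$\|d_k\|\le2\varepsilon\phi(x_k),\qquad|\phi(x_{k+1})-\phi(x_k)|\le2\varepsilon\phi(x_k).\tag{3.2}$$

In particular, all iterates lie in $\Omega$.

We first show that a pair of steps acts like an isotropic random step with a drift that lowers $\phi$. Let $\chi_t$ be the uniform probability density on $\mathbb B_t$, and put

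$$\mu_0:=(2n+1)\chi_{\sqrt2}-\chi_1,\qquad\text{so that }\int\mu_0=2n.$$

**Lemma 3.1.** *Let $x:=x_{2j}$ and $\delta:=\varepsilon\phi(x)$. Then*

$$x_{2j+2}=x+\sqrt2\,\delta\,\xi_j+\zeta_j,$$

*where $\xi_j$ is $\mathcal F_{j+1}$-measurable, independent of $\mathcal F_j$, and uniform on the unit sphere. Moreover $\|\zeta_j\|=O(\theta\delta)$ and*

$$\mathbb E_j\zeta_j=-\frac{\varepsilon\delta}{n}\int\nabla\phi(x+\delta z)\,\mu_0(z)\,dz+O(\theta^2\delta).\tag{3.3}$$

*The implicit constants in this lemma are absolute.*

*Proof.* Drop the index $j$ from $Q_j,\sigma_j,\xi_j,\zeta_j$. Put $G:=S_\sigma\circ r$, so that $\varepsilon G$ is Lipschitz with constant $\theta$. Define

$$u:=\frac{G(x)}{\phi(x)},\qquad u':=\sigma Ju,\qquad a:=Qu,\qquad\xi:=\frac{Q(u+u')}{\sqrt2}.$$

The vectors $u,u'$ are orthonormal. Given $\mathcal F_j$ and $\sigma$, each of $a$ and $\xi$ is uniform on the unit sphere. By (1.2), (1.4) and Step 2,

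$$\begin{aligned}d_{2j}&=\varepsilon QG(x+d_{2j})+O(\theta^2\delta),\\ d_{2j+1}&=\varepsilon\sigma QJG(x+d_{2j}+d_{2j+1})+O(\theta^2\delta).\end{aligned}$$

It follows that $d_{2j}=\delta Qu+O(\theta\delta)$ and $d_{2j+1}=\delta Qu'+O(\theta\delta)$, which gives the bound on $\zeta$. Substitute these expressions into the right-hand sides. With $\Gamma(z):=G(x+z)-G(x)$, we get

$$\zeta=\varepsilon Q\Gamma(\delta a)+\varepsilon\sigma QJ\Gamma(\sqrt2\delta\xi)+O(\theta^2\delta).$$

If $v$ is a unit vector and $w$ is a bounded function of $Qv$, then $\mathbb E[Qw\mid Qv]=\langle w,v\rangle Qv$. Indeed, $Q$ and $Q(2vv^\top-I)$ have the same law and agree on $v$. Apply this with $v=u$ and with $v=(u+u')/\sqrt2$. Since $(\sigma J)^\top(u+u')=u-u'$,

$$\mathbb E_j\zeta=\varepsilon\,\mathbb E_j\big[\langle\Gamma(\delta a),u\rangle a\big]+\frac{\varepsilon}{\sqrt2}\,\mathbb E_j\big[\langle\Gamma(\sqrt2\delta\xi),u-u'\rangle\xi\big]+O(\theta^2\delta).\tag{3.4}$$

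For $\|z\|\le2\delta$ put

$$e(z):=r(x+z)-r(x),\qquad p(z):=\phi(x+z)-\phi(x),\qquad t:=\omega\log\frac{\phi(x+z)}{\phi(x)}=O(\theta).$$

Let $\hat r:=r(x)/\phi(x)$ and $R:=\exp(\sigma\omega\log\phi(x)\,J)$. Then $u=R\hat r$, $u'=\sigma RJ\hat r$, and

$$R^{-1}\Gamma(z)=e^{\sigma tJ}\big(r(x)+e(z)\big)-r(x)=e(z)+\omega p(z)\,\sigma J\hat r+O(\theta^2\phi(x)).$$

Expanding the Euclidean norm at $r(x)$ gives $\langle e(z),\hat r\rangle=p(z)+O(\varepsilon^2\phi(x))$. Therefore

$$\begin{aligned}\langle\Gamma(z),u\rangle&=p(z)+O(\theta^2\phi(x)),\\ \langle\Gamma(z),u'\rangle&=\omega p(z)+\sigma\langle e(z),J\hat r\rangle+O(\theta^2\phi(x)).\end{aligned}$$

The term containing $\sigma$ contributes zero to (3.4), because $\sigma$ and $\xi$ are independent given $\mathcal F_j$. By the divergence theorem, for $s>0$,

$$\mathbb E_j[p(s\delta\xi)\,\xi]=\frac{s\delta}{n}\int\nabla\phi(x+\delta z)\chi_s(z)\,dz,$$

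and the same holds with $a$ in place of $\xi$. Inserting $s=1$ and $s=\sqrt2$ in (3.4), and using $\omega-1=2n+1$, proves (3.3). □

Lemma 3.1 suggests the differential operator $\phi^2\Delta-2n\phi\langle\nabla\phi,\nabla\,\cdot\,\rangle$. We next construct a Lyapunov function for it. This is the only place in the proof of Theorem 3.1 where the error bound is used. Put

$$\gamma:=\tfrac12K^{-\omega},\qquad f(x):=\Big(\frac{\phi(x)}{\sqrt{1+\|x\|}}\Big)^{n+1}.$$

**Lemma 3.2.** *Suppose that (2.1) holds on $\mathbb R^n$. There is a positive function $V$ on $\Omega$, belonging to $W^{2,p}_{\rm loc}$ for all $p<\infty$, such that*

$$\phi^2\Delta V-2n\phi\langle\nabla\phi,\nabla V\rangle=-\gamma V-f\quad\text{a.e.},\qquad f\le CV,\qquad V(0)\le C/\gamma.\tag{3.5}$$

*Moreover, if $x\in\Omega$ and $\|z-x\|\le\phi(x)/20$, then*

$$\|\nabla V(z)\|\le C\frac{V(x)}{\phi(x)},\qquad\|\nabla V(z)-\nabla V(x)\|\le C\frac{V(x)}{\phi(x)}\Big(\frac{\|z-x\|}{\phi(x)}\Big)^{1/2}.\tag{3.6}$$

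*Proof.* We have $\phi\le\rho\le K\phi$. Lemma 2.1 therefore gives

$$2\gamma\int_\Omega v^2\phi^{-\omega}\le\int_\Omega\|\nabla v\|^2\phi^{-2n}=:\|v\|_H^2\qquad(v\in C_c^\infty(\Omega)).\tag{3.7}$$

Let $H\subset H^1_{\rm loc}(\Omega)$ be the completion of $C_c^\infty(\Omega)$ in this norm. By (3.7), the bounded form

$$\mathfrak a(v,w):=\int_\Omega\langle\nabla v,\nabla w\rangle\phi^{-2n}-\gamma\int_\Omega vw\,\phi^{-\omega}$$

satisfies $\mathfrak a(v,v)\ge\frac12\|v\|_H^2$. Also,

$$\int_\Omega f^2\phi^{-\omega}\le\int_{\mathbb R^n}(1+\|x\|)^{-n-1}dx\le C.$$

The Lax–Milgram theorem provides $V\in H$ with $\mathfrak a(V,v)=\int fv\phi^{-\omega}$ for all $v\in H$. Testing with the negative part of $V$ shows that $V\ge0$. Testing with $V$ gives $\gamma\int V^2\phi^{-\omega}\le\int fV\phi^{-\omega}$, and hence

$$\Big(\int_\Omega V^2\phi^{-\omega}\Big)^{1/2}\le C/\gamma.\tag{3.8}$$

Since $\phi$ is Lipschitz and positive on $\Omega$, the function $V$ solves the equation in (3.5) weakly.

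Fix $x\in\Omega$. On $\mathbb B_{1/2}$ put $w(z):=V(x+\phi(x)z)$ and $\psi(z):=\phi(x+\phi(x)z)/\phi(x)$. Then $1/2\le\psi\le3/2$, and $w$ satisfies the equation of Lemma 2.2 with

$$b=2n\nabla\psi/\psi,\qquad c=\gamma\psi^{-2},\qquad F(z)=\psi(z)^{-2}f(x+\phi(x)z).$$

By (3.1), $\phi(x)\le1+\|x\|$. Thus $1+\|x+\phi(x)z\|$ lies between $\frac12(1+\|x\|)$ and $\frac32(1+\|x\|)$, and $f(x)/C\le F\le Cf(x)$.

The first inequality of Lemma 2.2 now gives $f(x)\le CV(x)$. The third then gives (3.6). The second, at $x=0$, together with (3.8) gives $V(0)\le C/\gamma$. □

The gradient of $\phi$ may oscillate on the scale of a single step, so a Taylor expansion does not show that $V$ decreases in mean over one pair of steps. We show instead that the resulting errors cancel over a block of steps.

**Lemma 3.3.** *Suppose that (2.1) holds on $\mathbb R^n$. There is $c_n>0$, depending only on $n$, such that $\varepsilon\le c_n\gamma^3$ implies*

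$$\mathbb EV(x_k)\le CV(0)\exp\Big(-\frac{\gamma\varepsilon^2k}{4n}\Big)\qquad(k\ge0).$$

*Proof.* **One pair of steps.** Let $\mu_1\ge0$ be $n$ times the Green function of $\mathbb B_{\sqrt2}$ with pole at the origin, extended by zero. It is radial and belongs to $W^{1,1}(\mathbb R^n)$. For $w\in W^{2,p}$ with $p>n$,

$$\int w\,d\nu-w(0)=\frac1n\int\mu_1\Delta w.\tag{3.9}$$

Taking $w(z)=\|z\|^2$ shows that $\int\mu_1=1$. Thus $m:=2n\mu_1-\mu_0$ is radial, compactly supported, of bounded variation, and has integral zero. Define

$$\Psi(x,t):=\int\nabla\phi(x+tz)\,m(z)\,dz.$$

Translations and dilations of such a function $m$ are locally Lipschitz in $L^1$. Since $\|\nabla\phi\|\le1$, it follows that for $t/2\le t'\le2t$,

$$\|\Psi(x,t)\|\le C,\qquad\|\Psi(x',t')-\Psi(x,t)\|\le C\,\frac{\|x'-x\|+|t'-t|}{t}.\tag{3.10}$$

Let $x=x_{2j}$ and $\delta=\varepsilon\phi(x)$. By Lemma 3.1 and (3.6),

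$$V(x_{2j+2})=V(x+\sqrt2\delta\xi_j)+\langle\nabla V(x),\zeta_j\rangle+O(\varepsilon^{5/2}V(x)).$$

By (3.5) and (3.6), for almost every $z\in\mathbb B_{\sqrt2}$,

$$\phi(x)^2\Delta V(x+\delta z)\le2n\phi(x)\langle\nabla\phi(x+\delta z),\nabla V(x)\rangle-\gamma V(x)+C\varepsilon^{1/2}V(x).$$

Combining these two relations with (3.9) and (3.3), we obtain

$$\mathbb E_jV(x_{2j+2})-V(x)\le\frac{\varepsilon^2}{n}\Big[-\gamma V(x)+\big\langle\phi(x)\nabla V(x),\Psi(x,\varepsilon\phi(x))\big\rangle+C\varepsilon^{1/2}V(x)\Big].\tag{3.11}$$

**A block of $M$ pairs.** Let $M$ be an integer larger than a suitable constant depending on $n$, and suppose that $\varepsilon\le M^{-3}$. Keep $x$ and $\delta$ as above. For $0\le i\le M$ write

$$X_i:=x_{2j+2i},\qquad Y_i:=\sqrt2(\xi_j+\dots+\xi_{j+i-1}).$$

The vector $Y_i$ is independent of $\mathcal F_j$ and has law $\nu^{*i}$. From (3.2) and Lemma 3.1,

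$$\phi(X_i)=\phi(x)(1+O(M\varepsilon)),\qquad\|X_i-x\|\le CM\varepsilon\phi(x),\qquad X_i=x+\delta Y_i+O(M^2\varepsilon\delta).$$

Both $(M\varepsilon)^{1/2}$ and $M^2\varepsilon$ are at most $1/M$. Hence (3.6) and (3.10) yield

$$\begin{aligned}V(X_i)&=V(x)+O(V(x)/M),\\ \phi(X_i)\nabla V(X_i)&=\phi(x)\nabla V(x)+O(V(x)/M),\\ \Psi(X_i,\varepsilon\phi(X_i))&=\Psi(x+\delta Y_i,\delta)+O(1/M).\end{aligned}$$

By Lemma 2.3,

$$\Big\|\sum_{i<M}\mathbb E_j\Psi(x+\delta Y_i,\delta)\Big\|=\Big\|\int\nabla\phi(x+\delta z)\sum_{i<M}(m*\nu^{*i})(z)\,dz\Big\|\le C.$$

Apply (3.11) at $X_0,\dots,X_{M-1}$, take $\mathbb E_j$ and sum. The preceding estimates give

$$\mathbb E_jV(X_M)\le\Big(1+\frac{\varepsilon^2}{n}(C_1-\gamma M)\Big)V(x),$$

where $C_1$ depends only on $n$. Choose $M:=\lceil C_2/\gamma\rceil$, with $C_2\ge2C_1$ sufficiently large and depending only on $n$. The condition $\varepsilon\le M^{-3}$ then holds if $c_n$ is small, and

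$$\mathbb E_jV(x_{2j+2M})\le\exp\Big(-\frac{\gamma M\varepsilon^2}{2n}\Big)V(x_{2j}).$$

Within a block, $V(x_k)\le CV(x_{2j})$ by (3.2) and (3.6). Iterating over the blocks proves the lemma. □

We can now prove the main theorem.

**Theorem 3.1.** *For each even $n$ there is a constant $C_n$ with the following property. Let $T:\mathbb R^n\to\mathbb R^n$ be Lipschitz with constant $L$, and let (2.1) hold on $\mathbb R^n$ with $K=\kappa L\ge1$. Suppose that*

$$\lambda\ge\lambda_0(L,\kappa):=C_nLK^{6n+6}.$$

*Then, for every $x_0$, every sequence generated by Algorithm 2 converges almost surely to a solution $x^*$ of (1.1), and*

$$\mathbb E\|x_k-x^*\|\le\mathbb E\sum_{i\ge k}\|d_i\|\le Be^{-\alpha k}\|y-T(x_0)\|\qquad(k\ge0),\tag{3.12}$$

*where*

$$\alpha:=\frac{(L/\lambda)^2}{8n(n+1)K^{2n+2}},\qquad B:=\frac{C_n\lambda^3}{L^4}.$$

*Proof.* Assume (3.1). For large $C_n$, Lemma 3.3 applies. Put

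$$t_k:=\frac{\phi(x_k)}{\sqrt{1+\|x_k\|}}=f(x_k)^{1/(n+1)}.$$

By Lemmas 3.2 and 3.3,

$$(\mathbb Et_k^2)^{1/2}\le\big(\mathbb Ef(x_k)\big)^{1/(n+1)}\le CK^2e^{-\alpha k}.$$

Let $s_k:=1+\sum_{i<k}\|d_i\|$, so that $s_k\ge1+\|x_k\|$. By (3.2), $s_{k+1}\le s_k+2\varepsilon t_k\sqrt{s_k}$. Therefore $\sqrt{s_{k+1}}\le\sqrt{s_k}+\varepsilon t_k$, and Minkowski's inequality gives

$$(\mathbb Es_k)^{1/2}\le1+CK^2\varepsilon\sum_{i\ge0}e^{-\alpha i}\le CK^2\varepsilon/\alpha.$$

Since $\phi(x_k)\le t_k\sqrt{s_k}$, the Cauchy–Schwarz inequality yields $\mathbb E\phi(x_k)\le CK^4(\varepsilon/\alpha)e^{-\alpha k}$. Using (3.2) again,

$$\mathbb E\sum_{i\ge k}\|d_i\|\le CK^4(\varepsilon/\alpha)^2e^{-\alpha k}\le CK^{4n+8}\varepsilon^{-2}e^{-\alpha k}\le C\varepsilon^{-3}e^{-\alpha k}.$$

Thus $\sum\|d_k\|$ and $\sum\phi(x_k)$ are finite almost surely, so $x_k$ converges to a point of $Z$. Undoing the normalization multiplies lengths by $\|y-T(x_0)\|/L$, which gives (3.12). □

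The next result requires the error bound only near the initial point. For local statements, global Lipschitz continuity is no restriction, since $T$ may be composed with the projection onto a large enough ball on which it is Lipschitz.

**Theorem 3.2.** *Let $T$ be Lipschitz with constant $L$, and let $\kappa L\ge1$. Suppose that*

(a) *the error bound (2.1) holds on $\mathbb B_a(x_0)$;*

(b) *$\|y-T(x_0)\|\le La/4$;*

(c) *$\lambda\ge\lambda_0(2L,\kappa)$.*

*Let $B,\alpha$ be the constants of Theorem 3.1 for $(2L,\kappa,\lambda)$. For every sequence generated by Algorithm 2 there is an event $\mathcal A$ with*

$$\mathbb P(\mathcal A)\ge1-4B\|y-T(x_0)\|/a$$

*on which the sequence stays in $\mathbb B_{a/4}(x_0)$ and converges to a solution $x^*$. Moreover,*

$$\mathbb E\big[\|x_k-x^*\|;\mathcal A\big]\le Be^{-\alpha k}\|y-T(x_0)\|\qquad(k\ge0).$$

*Proof.* Put $\psi(x):=L\max\{a-\|x-x_0\|,0\}$. Let $\tilde r(x)$ be the projection of $r(x)$ onto $\mathbb B_{\psi(x)}$, and set $\tilde T:=y-\tilde r$. Then $\tilde T$ is Lipschitz with constant $2L$, and $\|\tilde r\|=\min\{\phi,\psi\}$. The zero set $\tilde Z$ of $\tilde r$ contains $Z$ and every $x$ with $\|x-x_0\|\ge a$. For $x\in\mathbb B_a(x_0)$,

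$$\operatorname{dist}(x,\tilde Z)\le\min\{\kappa\phi(x),\psi(x)/L\}\le\kappa\|\tilde r(x)\|.$$

Thus $\tilde T$ satisfies (2.1) on $\mathbb R^n$.

By (b), $\tilde T=T$ on $\mathbb B_{3a/8}(x_0)$. If $x_k\in\mathbb B_{a/4}(x_0)$, then $\|\hat d_k\|\le2\phi(x_k)/\lambda\le La/\lambda\le a/8$. In that case $\hat d_k$ is also the unique exact step for $\tilde T$.

Define $\tilde x_k:=x_k$ up to and including the first iterate outside $\mathbb B_{a/4}(x_0)$, and continue with exact steps for $\tilde T$. This sequence is generated by Algorithm 2 for $\tilde T$, so Theorem 3.1 applies to it. Let $\mathcal A$ be the event that it converges to a point of $\tilde Z$ and has total length at most $a/4$. On $\mathcal A$ the two sequences coincide and their limit lies in $Z$. The two estimates follow from (3.12) and Markov's inequality. □

**Corollary 3.1.** *Let $T:\mathbb R^n\to\mathbb R^n$ be Lipschitz and let $\bar y=T(\bar x)$. The following are equivalent.*

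(i) *$T$ is metrically regular at $(\bar x,\bar y)$.*

(ii) *For every sufficiently large $\lambda$, Algorithm 2 converges uniformly and linearly at $(\bar x,\bar y)$.*

(iii) *For some $\lambda$, Algorithm 2 converges uniformly and linearly at $(\bar x,\bar y)$.*

*The same equivalences hold with metric subregularity in (i) and linear convergence in (ii) and (iii).*

*Proof.* Under (i), conditions (a) and (b) of Theorem 3.2 hold with fixed $a$ and $\kappa$ for all $(x_0,y)$ near $(\bar x,\bar y)$. This gives (ii), which implies (iii).

Under (iii), $\mathbb P(\mathcal A)\ge1/2$ for $(x_0,y)$ near $(\bar x,\bar y)$. Taking $k=0$ in (2.2) gives $\operatorname{dist}(x_0,T^{-1}(y))\le2B\|y-T(x_0)\|$, which is (i). The same argument applies with $y=\bar y$ fixed. □

**Remark 3.1.** For $T:\mathbb R^p\to\mathbb R^q$, choose an even $n\ge\max\{p,q\}$ and consider the equation $(y,0)=(T(x),0)$ in the unknown $(x,x')\in\mathbb R^n$. The Lipschitz constant and the error bound are unchanged. Theorems 3.1 and 3.2 therefore cover all finite dimensions, including underdetermined and overdetermined systems.

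We now turn to set-valued generalized equations, using Robinson's normal map [20].

**Corollary 3.2.** *Let $\mathcal T=F+A$, where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz with constant $\ell$ and $A$ is maximal monotone. Put $R:=(I+A)^{-1}$ and*

$$N(z):=F(Rz)+z-Rz.$$

*Suppose that $\mathcal T$ is metrically regular at $(\bar x,\bar y)\in\operatorname{gph}\mathcal T$. Then, for all sufficiently large $\lambda$, Algorithm 2 applied to $N$ converges uniformly and linearly at $(\bar z,\bar y)$, where $\bar z:=\bar x+\bar y-F(\bar x)$. On the event of convergence, the images $Rz_k$ of its iterates converge to a solution of $y\in\mathcal T(x)$, with the same bound on the mean error.*

*Proof.* The mappings $R$ and $I-R$ are nonexpansive, so $N$ is Lipschitz. Also $N(z)\in\mathcal T(Rz)$, $R\bar z=\bar x$ and $N(\bar z)=\bar y$.

Let $(z,y)$ be near $(\bar z,\bar y)$ and put $x:=Rz$. By metric regularity, the closed set $\mathcal T^{-1}(y)$ contains a point $x'$ with $\|x-x'\|\le\kappa\|y-N(z)\|$. For $z':=x'+y-F(x')$ we have $Rz'=x'$ and $N(z')=y$. Since $z=x+N(z)-F(x)$,

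$$\|z-z'\|\le\big(1+(1+\ell)\kappa\big)\|y-N(z)\|.$$

Thus $N$ is metrically regular at $(\bar z,\bar y)$. Apply Corollary 3.1 and the nonexpansiveness of $R$. □

The constants in Theorem 3.1 are exponential in $n$. For two standard classes, the same algorithm has a polynomial local rate. Of semismoothness at $\bar x$ [21] we use only the property

$$T(z)-T(\bar x)-T'(z)(z-\bar x)=o(\|z-\bar x\|)$$

as $z\to\bar x$ through points of differentiability.

**Theorem 3.3.** *Let $T$ be Lipschitz with constant $L$, let $T(\bar x)=y$, and let (2.1) hold near $\bar x$ with $K=\kappa L\ge1$. Suppose that either $T$ is $C^1$ near $\bar x$, or $\bar x$ is an isolated solution at which $T$ is semismooth. Let $\lambda\ge C_0n^2KL$, where $C_0$ is a sufficiently large absolute constant.*

*There is a ball $U$ centered at $\bar x$ such that every sequence generated by Algorithm 2 satisfies, with $\tau:=\inf\{j:x_{2j}\notin U\}$,*

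$$\mathbb E\big[\rho(x_{2j})^2;\tau\ge j\big]\le\big(1-(\kappa\lambda)^{-2}\big)^j\rho(x_0)^2\qquad(j\ge0).\tag{3.13}$$

*The sequence converges to a solution almost surely on $\{\tau=\infty\}$, and $\mathbb P(\tau=\infty)\to1$ as $x_0\to\bar x$.*

*Proof.* Normalize $L=1$. In this proof the constants in $O(\cdot)$ are absolute. Under either hypothesis, the error bound implies that for almost every $z\in\Omega$ near $\bar x$, and every $p\in Z$ with $\|z-p\|\le2\rho(z)$,

$$\|T(z)-T(p)-T'(z)(z-p)\|\le\phi(z)/10.$$

Taking the inner product with $(T(z)-y)/\phi(z)$ gives

$$0.9\,\phi(z)\le\langle\nabla\phi(z),z-p\rangle\le1.1\,\phi(z).\tag{3.14}$$

Let $x=x_{2j}$ lie in a small ball $U$ about $\bar x$, let $p$ be a point of $Z$ nearest to $x$, and put $\delta:=\varepsilon\phi(x)$. Then (3.14) applies to almost every $z\in\mathbb B_{\sqrt2\delta}(x)$. Since $\|x-p\|\le K\delta/\varepsilon$, Lemma 3.1 gives

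$$\begin{aligned}\mathbb E_j\|x_{2j+2}-p\|^2-\rho(x)^2&=2\langle x-p,\mathbb E_j\zeta_j\rangle+2\delta^2(1+O(\theta))\\ &\le\delta^2\Big[\frac2n\big(1.1-0.9(2n+1)\big)+2+O(n^2K\varepsilon)\Big]\\ &\le\delta^2\big[-1.4+O(n^2K\varepsilon)\big].\end{aligned}$$

For large $C_0$ this is at most $-\delta^2\le-\rho(x)^2/(\kappa\lambda)^2$. Since $\{\tau\ge j+1\}\in\mathcal F_j$, induction gives (3.13).

By (3.2) and (3.13), the expected length of the path up to step $2\tau$ is at most $\rho(x_0)$ times a constant independent of $x_0$. Together with (3.13) and Markov's inequality, this proves the last two assertions. □

For the smallest permitted $\lambda$, the bound (3.13) is halved every $O(n^4K^4)$ steps, with an absolute implicit constant.

## 4 Examples

The following examples show which features of Algorithm 2 are forced. In each of them the mappings are Lipschitz with constant $1$, the regularizers are $1$-dominant, and Algorithm 1 is used. Its steps are then uniquely determined.

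**Example 4.1** (Smooth regularizers fail). *Let $\{g_k\}$ be any deterministic or random sequence of $1$-dominant regularizers, each differentiable at $0$. Apply it to the $2^n$ mappings $T(x)=\Sigma x$, where $\Sigma$ is diagonal with entries $\pm1$. For at least one $\Sigma$, the method does not converge linearly at $(0,0)$.*

*If the $g_k$ are linear, then for each realization there is a $\Sigma$ for which, with $y=0$, the iterates fail to tend to $0$ from every $x_0$ outside a proper subspace.*

To see this, put $H_k:=g_k'(0)^{-1}$. By dominance this inverse exists and $\|H_k\|<1$. For $y=0$ the iteration reads $x_k=x_{k+1}-g_k^{-1}(-\Sigma x_{k+1})$. Hence the derivative of $x_0\mapsto x_k$ at $0$ is

$$M_k(\Sigma)=(I+H_{k-1}\Sigma)^{-1}\cdots(I+H_0\Sigma)^{-1}.$$

The number $\det(I+H_i\Sigma)$ is positive. It is affine in each diagonal entry of $\Sigma$, so its average over $\Sigma$ is $\det I=1$. The inequality between the arithmetic and geometric means gives $\prod_\Sigma\det(I+H_i\Sigma)\le1$. Thus $\prod_\Sigma\det M_k(\Sigma)\ge1$, and

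$$\max_\Sigma\|M_k(\Sigma)\|\ge1\qquad\text{for every }k.\tag{4.1}$$

In the linear case $x_k=M_k(\Sigma)x_0$. Some $\Sigma$ has $\|M_k(\Sigma)\|\ge1$ infinitely often, which proves the second assertion.

For the first assertion, suppose that (2.2) holds with $y=0$ for every $\Sigma$. Take $x_0=tv$ with $\|v\|=1$, divide by $t$, and let $t\downarrow0$. Since $\mathbb P(\mathcal A)\to1$, Fatou's lemma gives $\mathbb E\|M_k(\Sigma)v\|\le Be^{-\alpha k}$. Summing over $\Sigma$ and over an orthonormal basis contradicts (4.1) for large $k$.

All these mappings are linear isometries, and Theorem 3.1 applies to them with $K=1$.

**Example 4.2** (Deterministic regularizers fail). *On $\mathbb C=\mathbb R^2$ let $T(z):=z^2/(2|z|)$ and $T(0):=0$. This mapping is metrically regular everywhere with $\kappa=2$. No deterministic sequence of $1$-dominant regularizers converges uniformly and linearly at $(0,0)$, even if it is chosen with knowledge of $T$.*

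Away from $0$ the singular values of $T'$ are $1/2$ and $1$, so $T$ is Lipschitz with constant $1$. Given $z$ and $y$, choose $z'\in T^{-1}(y)$ making an angle $\vartheta\le\pi/2$ with $z$. Then

$$4|T(z)-y|^2=|z|^2+|z'|^2-2|z||z'|\cos2\vartheta\ge|z-z'|^2,$$

which proves metric regularity.

Now take a small disc centered at $0$ and a value $y\ne0$ whose two preimages lie in the disc. By the contraction principle, each $x_k$ is a continuous function of $x_0$, and it fixes both solutions. If (2.2) held, these functions would converge uniformly. Their limit would be a continuous mapping of the disc onto a set of two points, which is impossible.

**Example 4.3** (Exponential dependence on the dimension). *Let $K\ge8$ and $k\ge1$, and fix any random sequence of $1$-dominant regularizers. There is a mapping $T$, Lipschitz with constant $1$ and satisfying (2.1) on $\mathbb R^n$ with $y=0$ and $\kappa=K$, such that for $x_0=0$,*

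$$\mathbb P\Big(\min_{i\le k}\|T(x_i)\|<\|T(x_0)\|\Big)\le k\,(8/K)^n.$$

We use the classical argument of hiding the solution; see [22]. Fix a unit vector $v$. For $\|p\|\le K/2-1$ put

$$T_*(x):=\max\{1,2\|x\|/K\}\,v,\qquad T_p(x):=\min\{\|T_*(x)\|,\|x-p\|\}\,v.$$

Then $T_p$ is Lipschitz with constant $1$, vanishes at $p$, and satisfies $\|x-p\|\le K\|T_p(x)\|$. It agrees with $T_*$ outside the open unit ball about $p$.

A maximal $2$-separated subset of $\mathbb B_{K/2-1}$ containing $0$ has at least $((K-2)/4)^n\ge(K/8)^n+1$ points. The open unit balls about its nonzero points are disjoint and miss $0$. The first $k$ steps for $T_*$ visit at most $k$ of these balls. Hence one of them, with center $p$, is visited with probability at most $k(8/K)^n$. When it is not visited, uniqueness in (1.2) shows that the iterates for $T_p$ and $T_*$ coincide up to step $k$. Their residuals are then at least $1=\|T_p(0)\|$.

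## 5 Concluding Remarks

For Lipschitz equations in Euclidean spaces, the smallness condition on the regularizers in [1, 4, 5, 6] is not intrinsic to the general proximal point method. With the regularizers (1.3), every subproblem is a contraction, and uniform linear convergence in the sense of Definition 2.2 holds for large $\lambda$ exactly when the mapping is metrically regular. Example 4.1 shows that the freedom to use nonlinear regularizers, introduced in [4], is essential for this.

The results have definite limits. They are finite-dimensional, and set-valued mappings are covered only in the form $F+A$ of Corollary 3.2. Under local hypotheses, convergence is proved with probability tending to one as the initial residual tends to zero. We make no claim of superiority over search methods in the number of evaluations. For fixed $n$ and $\lambda=\lambda_0$, Theorem 3.1 gives a number of steps of order $K^{14n+14}$ up to logarithmic factors, while Example 4.3 requires order $K^n$. The optimal exponent remains open.
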